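# Limiting the Decision Rate: State Aggregation for Deterministic Control at Fine Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-increasing operators were designed for problems in which one time step barely moves the state. We study this regime under state aggregation, with cells of diameter $h$ and a time step below a constant multiple of $h$. We consider deterministic Lipschitz systems on a torus, with shape-regular cells, uniformly sampled states, and a discount rate above the Lipschitz constant of the dynamics.

We first show that in each dimension $d\ge2$ there is a single smooth system on which every optimality-preserving operator returns an essentially worst policy, for every sufficiently fine triangulation of a given regularity. We then show that a one-term change, the *sticky Bellman operator*, is consistent on all regular partitions, uniformly in the time step. Depending on its tuning, it has value error $O(h^{1/3})$ or policy loss $O(h^{1/5})$. This follows from a bound for general MDPs with a nearly invariant sampling distribution: aggregation error grows like the geometric mean of the number of cell changes and the number of decisions. Finally, an entropy-constrained convex program yields values and open-loop plans with error $O(\sqrt{h\log(1/h)})$. In dimension three, no method that sees only the aggregate MDP can beat $\sqrt h$ at either task.

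---

A controller that acts a hundred times per second may stay in one cell of its value table for hundreds of steps. Its Q-values are then nearly equal across actions (Baird 1999; Tallec, Blier, and Ollivier 2019). Bellemare et al. (2016) responded with operators that widen these differences, among them a consistent Bellman operator for aggregation schemes. All of their operators are meant to *preserve optimality*, and they ask which member of this family is best.

The underlying goal is a method whose policies approach optimality as the representation is refined, however small the time step $\Delta$. Classical theory does not provide one for state aggregation. Its error bounds multiply the within-cell variation of the value function by the horizon (Gordon 1995; Tsitsiklis and Van Roy 1996; Shah and Xie 2018). This gives $h/\Delta$, which is vacuous when $\Delta\le h$. Results for sampled diffusions take the cells small relative to the time step (Bayraktar and Kara 2023), or rely on ellipticity (Mou 2026), which deterministic systems lack.

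We show that no optimality-preserving operator meets this goal. Aggregation misplaces the state by about $h$ at each change of cell. Under a fixed sequence of actions these errors largely cancel. An agent that chooses anew in every cell can select the favourable ones, and over $1/h$ cell changes they add up to a constant. The defect lies in the optimal policy of the aggregate MDP, so an operator that preserves this policy preserves the defect.

The remedy is to limit how much the agent may react to the cells it visits. With $N$ cell changes and $K$ decisions per horizon, the within-cell error is amplified by only about $\sqrt{NK}$. This gives a one-step operator that is consistent on every regular partition. Limiting the entropy that a policy dissipates does better still, and attains the minimax rate up to a logarithmic factor.

Several ingredients have precedents. Metelli et al. (2020) learn the value of repeated actions from one-step data. Our operator is a geometric-duration version of theirs, and our contribution is its analysis under aggregation. Without control, the aggregate MDP is essentially the upwind finite volume scheme, whose maximum-norm error is $h^{1/2-o(1)}$ (Merlet 2007; Delarue and Lagoutière 2011). Our subject is what maximization does to that estimate. Gladbach, Kopfer, and Maas (2020) found that an optimizer can exploit a mesh in discrete optimal transport. Young and Sutton (2020) give small MDPs in which aggregation selects the worst policy. In our result the system is fixed and the failure survives refinement.

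## Background

Let $M=(\mathcal X,\mathcal A,P,R,\gamma)$ be an MDP with finitely many actions and bounded rewards, and let $H:=1/(1-\gamma)$. We write $P_a,R_a,Q_a$ for the components belonging to action $a$, and $V:=\max_aQ_a$. The Bellman operator is $(\mathcal TQ)_a:=R_a+\gamma P_aV$.

Let $\mu$ be a probability distribution on $\mathcal X$. Let $\mathcal Z$ be a finite partition into *cells* with $\mu_{\min}:=\min_z\mu(z)>0$. The map $\Pi$ replaces a function by its $\mu$-average on each cell, and we identify functions on $\mathcal Z$ with piecewise constant functions on $\mathcal X$. The *aggregate MDP* $\hat M$ is given by
$$\hat R_a:=\Pi R_a,\qquad \hat P(z'\mid z,a):=(\Pi P_a\mathbb 1_{z'})(z).$$
This is the MDP that Q-learning solves when states are drawn from $\mu$ and only their cells are observed. We call $\hat M$ together with the masses $\mu(z)$ the *aggregate data*. In these data cells are labels, with no coordinates attached.

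An operator is *optimality-preserving* if, from any initial Q-function, the maxima of its iterates converge to the optimal value, and the limit superior for each suboptimal action is strictly below that value. Bellemare et al. (2016, Theorem 1) prove this of any $\mathcal T'$ satisfying $\mathcal TQ-\alpha(V-Q)\le\mathcal T'Q\le\mathcal TQ$ for some $\alpha\in[0,1)$. Examples are the consistent Bellman operator, advantage learning, and persistent advantage learning. On $\hat M$, any optimality-preserving operator yields the optimal value $\hat V^*$ of $\hat M$, and its greedy policies are eventually optimal for $\hat M$.

**Definition 1.** A *control system* with time step $\Delta$ is an MDP on the unit torus $\mathbb T^d$ of the form
$$x'=x+\Delta f(x,a),\qquad R=\Delta\, r,\qquad \gamma=1-\Delta.$$
Here $|f|,|r|\le B$, the function $r$ is $B$-Lipschitz in $x$, and $f$ is $L$-Lipschitz in $x$ with $L<1$. We take $\mu$ to be volume.

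The discount rate is thus normalized to one, and $L<1$ is the usual condition for Lipschitz value functions.

**Definition 2.** A partition of $\mathbb T^d$ is *regular at resolution $h$* if each cell $z$ has diameter at most $h$ and
$$\mu\{x\in z:\operatorname{dist}(x,\partial z)\le s\}\le C_0\,(s/h)\,\mu(z)\qquad\text{for all }s>0.$$

Each cell then contains a ball of radius $\theta h$, where $\theta:=1/(2C_0)$. Conversely, convex cells of diameter at most $h$ that contain balls of radius comparable to $h$ are regular.

For control systems we always assume that $\Delta\le h$ and that $h$ is below a small constant. The positive constants $c,C$ depend only on $d,|\mathcal A|,L,B,C_0$. We put
$$\delta_h:=\sqrt{h\log(1/h)}.$$
All proofs are in the appendix.

## The Failure of Optimality-Preserving Operators

Consider a cart on a line. It moves at velocity $+1$ or $-1$ and is paid at a rate equal to its velocity, so its total reward is its displacement. Let $z_1$ be a cell of length $2\ell$, and let $z_2$ be a cell of length $\ell$ immediately to its right. The policy that goes right in $z_1$ and left in $z_2$ merely rattles against their common boundary.

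The aggregate MDP evaluates this policy differently. For $\Delta\le\ell$,
$$\hat P(z_2\mid z_1,+1)=\frac{\Delta}{2\ell},\qquad \hat P(z_1\mid z_2,-1)=\frac{\Delta}{\ell}.$$
The aggregate cart spends two thirds of its time going right. It earns at rate $1/3$ forever without leaving the two cells, for every $\ell$ and $\Delta\le\ell$. The consistent Bellman operator alters only the treatment of self-transitions, and leaves this cycle intact.

A uniform cubic grid hides the effect, because its cell centres move with the correct mean velocity. This is local consistency in the sense of Kushner and Dupuis (2001). Triangulations have no such protection, even when their cells are congruent. By a triangulation we mean a partition into simplices that meet face to face.

**Theorem 1.** *Fix $d\ge2$ and $C_0$. There are a control system, with smooth rewards and state-independent velocities, and a constant $c>0$ with the following property. For every regular triangulation at resolution $h\le c$ and every $\Delta\le ch$:*

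1. *$\hat V^*(x)\ge V^*(x)+c$ for all $x$.*
2. *Every optimal policy $\pi$ of $\hat M$ satisfies $V^\pi(x)\le V^*(x)-c$ for all $x$. Moreover, $V^\pi(x)$ is within $C\Delta$ of the lowest return attainable from $x$.*

*These conclusions therefore hold for the limiting values and eventual greedy policies of every optimality-preserving operator.*

No estimation error is involved, so more data cannot help. Bellemare et al. (2016) suggest weakening their requirement so that only the optimal policy is preserved. The second conclusion applies to those operators as well. The error in values also occurs for nearest-neighbour aggregation with random centres.

**Corollary 1.** *Let $d\ge2$, and let $\mathcal Z$ be the Voronoi partition of $n$ independent uniform points. There is a smooth control system, independent of $n$, such that for all large $n$,*
$$\mathbf E\Big[\liminf_{\Delta\to0}\int(\hat V^*-V^*)\,d\mu\Big]\ge c.$$

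## The Sticky Bellman Operator

The cart profits because it reverses in every cell. We therefore allow a new decision only with probability $\beta\in[0,1]$ per step:
$$(\mathcal T_\beta Q)_a:=R_a+\gamma P_a\big[(1-\beta)Q_a+\beta V\big].$$
We call $\mathcal T_\beta$ the *sticky Bellman operator*, after the sticky actions of Machado et al. (2018). It is a $\gamma$-contraction. Let $Q_\beta$ and $\hat Q_\beta$ be its fixed points in $M$ and $\hat M$.

The function $V_\beta$ is the optimal value for an agent that decides at time zero, and afterwards only when an independent coin of bias $\beta$ lands heads. Between decisions it repeats its action. The *sticky policy* acts in $M$ in this way, choosing greedily from $\hat Q_\beta$ at each decision.

The sample-based form needs only one-step transitions $(z,a,R,z')$. Its temporal-difference error is
$$R+\gamma V(z')-Q(z,a)-\gamma(1-\beta)\big[V(z')-Q(z',a)\big].$$
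This is one of the two errors whose maximum defines persistent advantage learning. The maximum is what makes that operator optimality-preserving, and we drop it.

### A Square-Root Law

The next theorem concerns arbitrary MDPs. Let $\kappa\ge0$ and $p\in(0,1]$ satisfy
$$\mu P_a\le(1+\kappa)\mu,\qquad \hat P(z\mid z,a)\ge1-p\qquad\text{for all }z,a.\tag{1}$$
Thus $\kappa$ measures how far $\mu$ is from invariant, and $p$ bounds the probability of leaving a cell. Define
$$N:=(p+\kappa)H,\qquad K:=1+\gamma\beta H,\qquad J:=\log\frac1{\mu_{\min}}+\kappa H+(K-1)\log|\mathcal A|.$$
Here $N$ bounds the expected discounted number of cell changes in $\hat M$, and $K$ is the expected discounted number of decisions.

**Theorem 2.** *Assume (1), and suppose each $Q_\beta(\cdot,a)$ varies by at most $\epsilon$ within each cell. Then*
$$\|\hat Q_\beta-Q_\beta\|_\infty\le\epsilon\big(2\sqrt{NJ}+J+K\big).$$
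*From every state $x$, the sticky policy has expected return at least $V_\beta(x)-2K\|\hat Q_\beta-Q_\beta\|_\infty$.*

When $\kappa H\le K\le N$, the bound is $\epsilon\sqrt{NK}$ up to logarithmic factors, in place of the classical $\epsilon H$. Self-transitions do not count towards $N$. This is where the distinction between $z'=z$ and $z'\ne z$, on which the consistent Bellman operator is built, enters our analysis. The square root cannot be improved.

**Proposition 1.** *Let $\kappa=0$, and let $\gamma,\beta,p$ be such that $K\le N$. There is a three-action MDP with $\lceil4\sqrt{N/K}\rceil$ equally likely cells that satisfies the hypotheses of Theorem 2 and has $\|\hat Q_\beta-Q_\beta\|_\infty\ge\gamma\epsilon\sqrt{NK}/40$.*

### Consistency at Fine Time Scales

For a control system let $\tau:=\Delta/\beta$ be the mean time between decisions. Then $\epsilon=O(h)$, $N=O(1/h)$ and $K\le1+1/\tau$. None of these bounds involves $\Delta$.

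**Corollary 2.** *For every control system, every regular partition, and all $\Delta\le h\le\tau\le1$,*
$$\|\hat V_\beta-V^*\|_\infty\le C\big(\tau+\sqrt{h/\tau}\big),$$
*and the sticky policy loses at most $C(\tau+\sqrt{h/\tau^3})$ relative to $V^*$ from every state. In particular, $\tau=h^{1/3}$ gives value error $O(h^{1/3})$, and $\tau=h^{1/5}$ gives policy loss $O(h^{1/5})$.*

The values thus converge whenever $\tau\to0$ and $\tau/h\to\infty$. The second condition is necessary.

**Proposition 2.** *Fix $d\ge2$ and $C_0$. There is a smooth control system such that, for every regular triangulation, every $\Delta\le ch^2$ and every $\tau\in[\Delta,1]$,*
$$\|\hat V_\beta-V^*\|_\infty\ge c\min\{1,h/\tau\}.$$

## The Best Achievable Rate

Stickiness restricts all changes of action, although a change planned in advance cannot exploit the partition. We now restrict only the harmful ones.

Fix a starting cell $z_0$. The discounted occupancy measures of $\hat M$ are the vectors $m\ge0$ satisfying
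$$\sum_am(z',a)=\mathbb 1_{[z'=z_0]}+\gamma\sum_{z,a}m(z,a)\hat P(z'\mid z,a).\tag{2}$$
For a nonnegative vector $\nu$ on $\mathcal Z$, let $\operatorname{Ent}(\nu):=\sum_z\nu(z)\log(\nu(z)/\mu(z))$. Define the *dissipation* of $m$ by
$$D(m):=\sum_a\big[\operatorname{Ent}(m_a)-\operatorname{Ent}(m_a\hat P_a)\big]
=\sum_{z,a,z'}m(z,a)\hat P(z'\mid z,a)\log\frac{m(z,a)\,\mu(z')}{(m_a\hat P_a)(z')\,\mu(z)}.$$
It is continuous and positively homogeneous. It is also convex, because $(s,t)\mapsto s\log(s/t)$ is convex. We add one constraint to the usual linear program for $\hat M$:
$$\text{maximize }\sum_{z,a}m(z,a)\hat R(z,a)\quad\text{subject to (2),}\ \ m\ge0,\ \ D(m)\le\log\frac1{\mu(z_0)}.\tag{3}$$
The budget is the relative entropy of the initial state. An open-loop plan cannot dissipate more, whereas feedback can keep replenishing it. The program has $|\mathcal Z||\mathcal A|$ variables and no tuning parameter, and it uses only the aggregate data.

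A solution $m$ defines a random open-loop plan. We simulate $\hat M$ from $z_0$ under $\pi(a\mid z)\propto m(z,a)$ and apply the resulting actions to the real system. Steering by a simulated trajectory is in the spirit of control with a guide (Krasovskii and Subbotin 1988).

**Theorem 3.** *For every control system, every regular partition, every $\Delta\le h$ and every $x_0\in z_0$, the value of (3) is within $C\delta_h$ of $V^*(x_0)$. The associated plan has expected return at least $V^*(x_0)-C\delta_h$.*

The upwind scheme itself is known to lose half an order on special meshes (Peterson 1991). The following lower bound applies to every method, because it concerns what the aggregate data determine.

**Theorem 4.** *Let $d=3$, $|\mathcal A|=2$, $L=1/2$, and let $B,C_0$ be sufficiently large absolute constants. For every small $h$ and every $\Delta\le ch$, there are two control systems, each with a regular partition at resolution $h$, such that:*

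1. *Their aggregate data are identical, and the origin has the same cell label in both.*
2. *Their optimal values at the origin differ by at least $c\sqrt h$.*
3. *Every open-loop plan, random or not, loses at least $c\sqrt h$ from the origin in one of them.*

In this class, the minimax error of values and of open-loop plans computed from aggregate data is therefore $\sqrt h$, up to a factor of $\sqrt{\log(1/h)}$.

## Open Questions

**An Optimal Operator.** Program (3) is not an operator on Q-functions. We do not know whether a one-step operator can attain its rate, or whether the exponents in Corollary 2 are tight.

**Feedback Without a Model.** The plan of Theorem 3 is produced by simulating $\hat M$. Can a policy that remembers only its last action achieve the same loss?

**Other Approximators and Dynamics.** Our proofs use the fact that $\Pi$ is a conditional expectation. They do not cover interpolation from grid points or neural networks. Diffusions also need a different treatment, since their number of cell changes diverges as $\Delta\to0$.

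## Concluding Remarks

When the time step is small relative to the cells, solving the aggregate MDP exactly can be the wrong objective, and widening its action gaps does not change that objective. For the deterministic systems studied here, the same data still determine the optimal value to within about $\sqrt h$. Consistency is restored by limiting how closely decisions follow the cells, either through one extra term in the Q-learning update or through one extra constraint in the linear program.

## Appendix

We begin with the estimates shared by several proofs, and then treat the results in the order of the main text. Conditioning on the next cell is a discrete form of the forward–backward martingale method of Lyons and Zheng (1988). Paying for a consistency error with numerical dissipation is a standard idea in finite volume analysis (Eymard, Gallouët, and Herbin 2000).

### Basic Estimates

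Assume (1), and fix $\epsilon>0$ and $0<\lambda\le1/\epsilon$. Call a function $\eta$ on $\mathcal X$ *centred* if $\Pi\eta=0$ and $\eta$ varies by at most $\epsilon$ within each cell. For $g:\mathcal Z\to\mathbb R$ define
$$\Lambda(g):=\frac1\lambda\log\sum_z\mu(z)e^{\lambda g(z)},\qquad \zeta:=\frac\kappa\lambda+(p+\kappa)\lambda\epsilon^2.$$
The functional $\Lambda$ is monotone and convex, commutes with adding constants, and vanishes at $0$. Also,
$$\max_zg(z)\le\Lambda(g)+\frac1\lambda\log\frac1{\mu_{\min}},\qquad \Lambda\big(\max_ag_a\big)\le\max_a\Lambda(g_a)+\frac{\log|\mathcal A|}\lambda.\tag{4}$$

**Lemma 1.** *For every action $a$, every $g:\mathcal Z\to\mathbb R$ and every centred $\eta$,*
$$\Lambda\big(\Pi P_a(g+\eta)\big)\le\Lambda(g)+\zeta.$$

*Proof.* Let $x\sim\mu$ and $x'\sim P(\cdot\mid x,a)$. For pairs of positive probability, put $\bar\eta(z,z'):=\mathbf E[\eta(x')\mid x\in z,\,x'\in z']$. By Jensen's inequality,
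$$\sum_z\mu(z)e^{\lambda\Pi P_a(g+\eta)(z)}\le\sum_{z'}e^{\lambda g(z')}\sum_z\mu(z)\hat P(z'\mid z,a)e^{\lambda\bar\eta(z,z')}.\tag{5}$$

Fix $z'$. By (1), the restriction of $(1+\kappa)\mu$ to $z'$ is a sum of nonnegative pieces: the mass arriving from each cell $z$, and a remainder. Choose a piece with probability proportional to its mass, and let $Y$ be the mean of $\eta$ under that piece. Then $\mathbf EY=0$ and $Y$ lies in an interval of length $\epsilon$.

The piece arriving from $z'$ itself is chosen with probability at least $(1-p)/(1+\kappa)\ge1-p-\kappa$. So $Y$ equals a fixed number $y_0$ in that interval except with probability $p+\kappa$, and
$$\mathbf EY^2\le\mathbf E(Y-y_0)^2\le(p+\kappa)\epsilon^2.$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, the inner sum in (5) is at most
$$(1+\kappa)\mu(z')\,\mathbf Ee^{\lambda Y}\le\mu(z')e^{\lambda\zeta}.\qquad\square$$

**Lemma 2.** *For every $m\ge0$ satisfying (2) and every centred $\eta$,*
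$$\sum_{z,a}m(z,a)\,\Pi P_a\eta(z)\le D(m)/\lambda+H\zeta.$$

*Proof.* Let $\nu$ be a probability vector and $\nu':=\nu\hat P_a$. The Gibbs inequality $\nu\cdot F\le\operatorname{Ent}(\nu)/\lambda+\Lambda(F)$ and Lemma 1 give
$$\nu'\cdot g+\nu\cdot\Pi P_a\eta\le\operatorname{Ent}(\nu)/\lambda+\Lambda(g)+\zeta.$$
Take $g=\lambda^{-1}\log(\nu'/\mu)$, passing to the limit where $\nu'$ vanishes. Then
$$\nu\cdot\Pi P_a\eta\le[\operatorname{Ent}(\nu)-\operatorname{Ent}(\nu')]/\lambda+\zeta.$$
Apply this to each nonzero $m_a$ after normalizing it, multiply by its mass, and sum. The total mass of $m$ is $H$. $\square$

Now consider a control system with a regular partition. One step moves the state by at most $B\Delta$. The map $x\mapsto x+\Delta f(x,a)$ has a $(1-L\Delta)^{-1}$-Lipschitz inverse. Hence (1) holds with
$$p\le C\Delta/h,\qquad\kappa\le C\Delta,\qquad\text{and moreover}\quad\mu_{\min}\ge ch^d.\tag{6}$$
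If $\epsilon\le Ch$, the choice $\lambda=\delta_h/h$ is admissible and gives
$$H\zeta+\lambda^{-1}\log(1/\mu_{\min})\le C\delta_h.\tag{7}$$
Since $\gamma(1+L\Delta)\le1-(1-L)\Delta$, the map $U\mapsto R_a+\gamma P_aU$ preserves any Lipschitz bound that is at least $B/(1-L)$. So does $\mathcal T_\beta$, and therefore $Q_\beta$ is $C$-Lipschitz.

Write $\langle y\rangle:=\Delta\sum_t\gamma^ty_t$ for the discounted average of a sequence. The return of a trajectory is $\langle r(x_t,a_t)\rangle$. Because $\langle\Delta\sum_{s<t}y_s\rangle=\gamma\langle y\rangle$, every bounded sequence $y\ge0$ satisfies
$$y_t\le e_t+L\Delta\sum_{s<t}y_s\ \text{ for all }t\quad\Longrightarrow\quad\langle y\rangle\le\frac{\langle e\rangle}{1-L}.\tag{8}$$

**Lemma 3.** *Fix actions $a_0,\dots,a_{n-1}$ and a $C$-Lipschitz function $\psi$. Let $U_n=\psi$ and $U_t=R_{a_t}+\gamma P_{a_t}U_{t+1}$. Define $\hat U_t$ in the same way in $\hat M$, starting from $\hat U_n=\Pi\psi$. Then $\|\hat U_0-U_0\|_\infty\le C\delta_h$, uniformly in $n$.*

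*Proof.* Each $\eta_t:=\Pi U_t-U_t$ is centred with $\epsilon=Ch$. The errors $e_t:=\hat U_t-\Pi U_t$ satisfy $e_n=0$ and $e_t=\gamma\Pi P_{a_t}(e_{t+1}+\eta_{t+1})$. Convexity and Lemma 1 give $\Lambda(\pm e_t)\le\gamma[\Lambda(\pm e_{t+1})+\zeta]$. Hence $\Lambda(\pm e_0)\le H\zeta$. Now use (4) and (7). $\square$

### The Failure of Optimality-Preserving Operators

Let $\mathcal A$ be a finite subset of the closed unit ball that contains $0$ and comes within $\theta/4$ of every point of the ball. Let $\phi(x):=\sin(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate. For $b\in[0,1]$, set
$$f(x,v):=v,\qquad r(x,v):=v\cdot\nabla\phi(x)-\phi(x)-b\,\mathbb 1_{[v\ne0]}.$$
This is a cost $b$ for moving, plus potential-based shaping (Ng, Harada, and Russell 1999). Taylor expansion and telescoping give
$$\sum_{t<n}\gamma^tR(x_t,v_t)=\gamma^n\phi(x_n)-\phi(x_0)-b\Delta\sum_{t<n}\gamma^t\mathbb 1_{[v_t\ne0]}+O(\Delta).\tag{9}$$
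Up to $O(\Delta)$, the best return is therefore $-\phi$, attained by resting. The worst is $-\phi-b$, attained by never resting.

For $W:\mathcal Z\to\mathbb R$ define the residuals
$$g_v:=\frac{W-\hat R_v-\gamma\hat P_vW}{\Delta}=W-\Pi r_v-\gamma\,\frac{\hat P_vW-W}\Delta.$$
Translations preserve $\mu$, and both $\phi$ and $\nabla\phi$ have mean zero. Hence
$$\int g_v\,d\mu=\int W\,d\mu+b\,\mathbb 1_{[v\ne0]}.\tag{10}$$
Let $\omega:=\sup\{|W(x)-W(y)|:|x-y|\le h\}$.

**Lemma 4.** *On a regular triangulation, if $\Delta/h$ and $\Delta\omega/h^2$ are below a small constant, then $\sum_v\int|g_v|\,d\mu\ge\theta^2$.*

*Proof.* Let $F$ be a facet of a cell $z$, with outward unit normal $n_F$ and adjacent cell $z_F$. Put $t_F:=(W(z_F)-W(z))\,|F|/|z|$, where $|F|$ is area and $|z|$ is volume. We claim that
$$\frac{(\hat P_vW-W)(z)}\Delta=\sum_Ft_F\,(v\cdot n_F)^++O(\Delta\omega/h^2).\tag{11}$$
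Points that exit through $F$ lie in a prism of volume $\Delta|F|(v\cdot n_F)^+$. Suppose $y\in F$ is farther than $C\Delta$ from the boundary of $F$. By convexity and the inscribed balls, the ball of radius $\Delta$ about $y$ lies in $z\cup z_F$. The part of the prism over such points therefore starts in $z$ and lands in $z_F$. The rest has volume $O(\Delta^2h^{d-2})$, while $|z|\ge ch^d$. This proves (11).

Let $o$ be the vertex opposite $F$. The set $(z-o)/h$ lies in the unit ball and contains a ball of radius $\theta$. Say that an action is *aimed at $F$* if it lies in the concentric ball of radius $3\theta/4$. Such an action satisfies $v\cdot n_F\ge\theta/4$, and $v\cdot n_{F'}\le0$ for all $F'\ne F$. With $q:=(\Pi\nabla\phi)(z)$, equation (11) gives
$$g_v(z)=W(z)+\Pi\phi(z)+b-v\cdot(q+\gamma t_Fn_F)+O(\Delta\omega/h^2)\tag{12}$$
for every $v$ aimed at $F$.

For any vector $\xi\ne0$ there are $v,v'$ aimed at $F$ with $(v-v')\cdot\xi\ge\theta|\xi|/2$. To find them, approximate the two points displaced from the centre of the ball by $\pm\theta\xi/(2|\xi|)$. Taking $\xi=q+\gamma t_Fn_F$ and subtracting two instances of (12),
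$$\sum_v|g_v(z)|\ge\tfrac\theta2\operatorname{dist}(q,\mathbb Rn_F)-O(\Delta\omega/h^2).$$

Since $d\ge2$, there is a unit vector $e\perp q$. The ray in direction $e$ from the centre of the ball inscribed in $z$ meets some facet $F$ within distance $h$. The hyperplane of $F$ is at least $\theta h$ from that centre, so $e\cdot n_F\ge\theta$. For this facet, $\operatorname{dist}(q,\mathbb Rn_F)\ge\theta|q|$. Thus
$$\sum_v|g_v(z)|\ge\tfrac{\theta^2}2\,|\Pi\nabla\phi(z)|-O(\Delta\omega/h^2).\tag{13}$$
Integrate, using $\int|\Pi\nabla\phi|\,d\mu=4-O(h)$. $\square$

**Proof of Theorem 1.** Take $W=\hat V^*$, so that $|W|\le C$ and every $g_v\ge0$. Until $b$ is chosen, all constants are uniform in $b\in[0,1]$.

*Step 1: $W$ is nearly Lipschitz.* Apply (12) to an action aimed at $F$. Since $|z|/|F|\le h$,
$$W(z_F)-W(z)\le Ch+C(\Delta/h)\,\omega$$
for every ordered pair of adjacent cells. A generic segment of length $s$ passes between cells through facets, and by a volume count it meets at most $C(1+s/h)$ cells. Hence $\omega\le Ch+C(\Delta/h)\omega$.

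For $\Delta\le ch$ this gives $\omega\le Ch$, and then $|W(x)-W(y)|\le C(|x-y|+h)$. So $W$ is within $Ch$ of the $C$-Lipschitz function $\psi(x):=\inf_y[W(y)+C|x-y|]$.

*Step 2: $W$ is too large somewhere.* Now $\Delta\omega/h^2\le C\Delta/h$, so Lemma 4 applies. Together with (10) it gives
$$\int(W+\phi)\,d\mu\ge c_0-b,\qquad c_0:=\theta^2/|\mathcal A|.$$
Hence some point $y$ has $(\psi+\phi)(y)\ge c_0-b-Ch$. Fix $b:=e^{-2d}c_0/4$.

*Step 3: $W$ is too large everywhere.* From any $x$, repeatedly choose an action within $\theta/4\le1/8$ of the unit vector pointing towards $y$. This brings the state within $\Delta$ of $y$ in $n\le d/\Delta$ steps, and $\gamma^n\ge e^{-2d}$. Iterate the inequality $W\ge\hat R_v+\gamma\hat P_vW$ along this sequence of actions. Lemma 3 and (9) then give
$$W(x)+\phi(x)\ge e^{-2d}(c_0-b)-b-C\delta_h\ge b$$
for small $h$. Since $V^*=-\phi+O(\Delta)$, the first claim follows.

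If resting were optimal in a cell $z$ of $\hat M$, we would have $W(z)=-\Pi\phi(z)$. Then $W+\phi=O(h)$ on $z$, which contradicts the last display. So an optimal policy of $\hat M$ never rests, and (9) gives the second claim. $\square$

**Proof of Corollary 1.** Use the same system with $b=0$ and $\theta=1/(3d)$. Call a cell *good* if it is a simplex containing a ball whose radius is $\theta$ times its diameter. For a fixed partition, the derivation of (13) applies at each good cell, with an error that vanishes as $\Delta\to0$. Since $g_v\ge0$ for $W=\hat V^*$, equation (10) gives
$$|\mathcal A|\liminf_{\Delta\to0}\int(\hat V^*-V^*)\,d\mu\ge\frac{\theta^2}2\int_{\text{good cells}}|\Pi\nabla\phi|\,d\mu.$$

Measure lengths in units of $n^{-1/d}$. Consider the event that a given centre has exactly $d+1$ others within distance $2d$, and that these lie near the vertices of a regular simplex of circumradius one about it. Its probability is bounded below, and it is independent of the location of that centre. On this event the centre's cell is good and has $\mu$-mass at least $c/n$. Summing over the $n$ centres bounds the expectation of the right-hand side below by a constant. $\square$

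### The Sticky Bellman Operator

**Proof of Theorem 2.** Drop the subscript $\beta$. Put $e_a:=\hat Q_a-\Pi Q_a$ and $\eta_a:=\Pi Q_a-Q_a$, so that $\eta_a$ is centred. Subtracting the two fixed-point equations gives
$$e_a=\gamma(1-\beta)\,\Pi P_a(e_a+\eta_a)+\gamma\beta\,\Pi P_a(\hat V-V).$$
Also $\hat V-V\le\max_{a'}e_{a'}+\epsilon$. Let $\Lambda^*:=\max_a\Lambda(e_a)$. Apply convexity with weights $\gamma(1-\beta)$, $\gamma\beta$ and $1-\gamma$, followed by Lemma 1 and (4):
$$\Lambda^*\le\gamma(1-\beta)(\Lambda^*+\zeta)+\gamma\beta\Big(\Lambda^*+\frac{\log|\mathcal A|}\lambda+\epsilon+\zeta\Big).$$
Therefore $\Lambda^*\le H\zeta+(K-1)(\epsilon+\lambda^{-1}\log|\mathcal A|)$. Using (4) again,
$$\hat Q_a-Q_a=e_a+\eta_a\le K\epsilon+\lambda\epsilon^2N+J/\lambda.$$
The same argument bounds $Q_a-\hat Q_a$, since $V-\hat V\le\max_{a'}(-e_{a'})+\epsilon$. Choosing $\lambda\epsilon=\min\{1,\sqrt{J/N}\}$ proves the first claim. The cases $J=0$ and $\epsilon=0$ follow by taking limits.

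Let $E:=\|\hat Q-Q\|_\infty$. The greedy action $\pi(x)$ satisfies $Q(x,\pi(x))\ge V(x)-2E$. Let $Q^\pi(x,a)$ be the return of the sticky policy when its first action is $a$. Comparing fixed-point equations gives
$$\|Q-Q^\pi\|_\infty\le\gamma\|Q-Q^\pi\|_\infty+2\gamma\beta E.$$
Hence $V(x)-Q^\pi(x,\pi(x))\le2E+2\gamma\beta HE=2KE$. $\square$

**Proof of Proposition 1.** Let $n:=\lceil4\sqrt{N/K}\rceil$ and $\alpha:=2\pi/n$. The states are pairs $(j,\sigma)\in\mathbb Z_n\times\{\pm1\}^3$. The cell of a state is $j$, and $\mu$ is uniform. Action $a\in\{1,2,3\}$ moves to $(j+\sigma_a,\sigma)$ with probability $p$ and otherwise stays put. It therefore preserves $\mu$. Set
$$\phi(j,\sigma):=\frac\epsilon6\sum_a\sigma_a\sin\Big(\alpha j+\frac{2\pi a}3\Big),\qquad R_a:=\gamma P_a\phi-\phi.$$
Then $Q_\beta(\cdot,a)=-\phi$, which has cell averages zero and varies by at most $\epsilon$. Also,
$$\hat R_a(j)=\frac{\gamma p\epsilon\sin\alpha}6\cos\Big(\alpha j+\frac{2\pi a}3\Big),\qquad\text{so}\qquad\max_a\hat R_a\ge\frac{\gamma p\epsilon\sin\alpha}{12}.$$

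Under every action, $\hat P$ is the same lazy random walk. Each $\hat R_a$ is an eigenvector of $\hat P$ with eigenvalue $\xi:=1-p(1-\cos\alpha)$. Thus
$$\hat Q_a=\frac{\hat R_a}{1-\gamma(1-\beta)\xi}+\gamma\beta\big(I-\gamma(1-\beta)\hat P\big)^{-1}\hat P\hat V.$$
Since $1-\gamma(1-\beta)=K/H$, the last term is at least $(1-1/K)\min\hat V$. The denominator is at most $(K+N\alpha^2/2)/H\le9K/(4H)$. Finally, $\sin\alpha\ge4/n\ge\frac45\sqrt{K/N}$. Taking the maximum over $a$ and the minimum over $j$ gives
$$\min\hat V\ge\frac{\gamma\epsilon N\sin\alpha}{27}\ge\frac{\gamma\epsilon\sqrt{NK}}{40}.\qquad\square$$

The next lemma adapts the rounding argument of Sager, Bock, and Diehl (2012) to random decision times.

**Lemma 5.** *In a control system, $V^*-C\tau\le V_\beta\le V^*$.*

*Proof.* The upper bound is immediate. For the lower bound, let $(x_t^*,a_t^*)$ be an optimal trajectory from $x_0$. Let $S_a(t)$ count its uses of $a$ before time $t$, and let $T_a(t)$ be the same count for the sticky agent. At each decision time the agent chooses an action with $T_a(t)\le S_a(t)$. One exists because both counts sum to $t$.

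Give each action its own sequence of coins, and toss its $k$th coin after its $k$th use. Then $T_a(t)$ cannot exceed the first index $k>S_a(t)$ whose coin lands heads, since the rule forbids choosing $a$ again between that toss and time $t$. Hence $\mathbf E(T_a(t)-S_a(t))^+\le1/\beta$. The discrepancies $Y_a:=\Delta(T_a-S_a)$ sum to zero, so
$$\sum_a\mathbf E|Y_a(t)|\le2|\mathcal A|\tau.$$

For $g\in\{f,r\}$ put
$$G^g_t:=\Delta\sum_{s<t}\big[g(x_s^*,a_s)-g(x_s^*,a_s^*)\big]=\sum_a\sum_{s<t}g(x_s^*,a)\big[Y_a(s+1)-Y_a(s)\big].$$
The factor $g(x^*_s,a)$ is bounded and changes by $O(\Delta)$ per step. Summation by parts gives $\mathbf E|G_t^g|\le C\tau(1+\Delta t)$, and so $\langle\mathbf E|G^g|\rangle\le C\tau$.

The agent's trajectory satisfies $|x_t-x_t^*|\le|G_t^f|+L\Delta\sum_{s<t}|x_s-x_s^*|$. By (8), $\langle\mathbf E|x-x^*|\rangle\le C\tau$. The two returns differ by at most
$$B\langle|x-x^*|\rangle+\Big|\sum_t\gamma^t(G^r_{t+1}-G^r_t)\Big|=B\langle|x-x^*|\rangle+|\langle G^r\rangle|/\gamma,$$
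whose expectation is at most $C\tau$. $\square$

**Proof of Corollary 2.** By (6), Theorem 2 applies with $\epsilon\le Ch$, $N\le C/h$, $K\le2/\tau$ and $J\le C(1/\tau+\log(1/h))$. It gives $\|\hat Q_\beta-Q_\beta\|_\infty\le C(\sqrt{h/\tau}+\delta_h)$.

If $\tau\le1/\log(1/h)$, then $\delta_h\le\sqrt{h/\tau}$. Otherwise $\delta_h\le\tau^2$, since $h$ is small. In both cases
$$\|\hat Q_\beta-Q_\beta\|_\infty\le C\big(\sqrt{h/\tau}+\tau^2\big).$$
Both claims now follow from Lemma 5 and the policy bound in Theorem 2. $\square$

**Proof of Proposition 2.** Use the system of Lemma 4 with $b=0$, and take $W=\hat V_\beta$. Since $\omega\le C$ and $\Delta\le ch^2$, that lemma applies. Put $G_v:=W-\hat Q_\beta(\cdot,v)\ge0$. The fixed-point equation reads
$$\Delta g_v=\big(1-\gamma(1-\beta)\big)G_v+\gamma(1-\beta)(G_v-\hat P_vG_v).$$
Because $\mu$ is invariant, the last term has integral zero, and $\int|G_v-\hat P_vG_v|\le2p\int G_v$. By (10), $\int W=\int g_v\ge\int G_v/\tau$. Consequently,
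$$\int|g_v|\le\int g_v+\frac{2p}\Delta\int G_v\le\Big(1+\frac{C\tau}h\Big)\int W.$$
Lemma 4 now gives $\int W\ge c\min\{1,h/\tau\}$. This is at least $ch$, whereas $\int V^*=O(\Delta)=O(h^2)$. $\square$

### The Best Achievable Rate

**Proof of Theorem 3.** We show that the value of (3) is at least $V^*(x_0)-C\delta_h$. We then show that, for every feasible $m$, the objective is within $C\delta_h$ of the true expected return of its plan. No plan earns more than $V^*(x_0)$, so these two facts imply the theorem.

*Step 1: open-loop plans are feasible.* Let $(a_t)$ be optimal from $x_0$. Let $\nu_t$ be the law of the cell at time $t$ when these actions are applied in $\hat M$ from $z_0$. Their occupancy measure is $m_a=\sum_t\gamma^t\mathbb 1_{[a_t=a]}\nu_t$. Convexity and homogeneity make $D$ subadditive, and $\operatorname{Ent}(\nu_t)\ge0$. Hence
$$D(m)\le\sum_t\gamma^t\big[\operatorname{Ent}(\nu_t)-\operatorname{Ent}(\nu_{t+1})\big]\le\operatorname{Ent}(\nu_0)=\log\frac1{\mu(z_0)}.$$
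By Lemma 3 with $\psi=0$ and $n\to\infty$, the objective at $m$ is at least $V^*(x_0)-C\delta_h$.

*Step 2: decomposing the simulated path.* Now let $m$ be any feasible point, and write $m(z):=\sum_am(z,a)$. Let $(z_t,a_t)$ be the simulated trajectory. Its occupancy measure is $m$, because (2) has a unique solution once $\pi$ is fixed. Let $x_t$ be the real trajectory under the same actions.

Let $\bar z$ denote the centroid of $z$, computed in local Euclidean coordinates. For a transition $(z,a,z')$ of positive probability, with $x$ uniform on $z$ and $x'=x+\Delta f(x,a)$, define
$$u:=\mathbf E[x\mid x'\in z']-\bar z,\qquad w:=\bar z'-\mathbf E[x'\mid x'\in z'].$$
Then $\bar z'-\bar z=u+w+\Delta f(\bar z,a)+O(\Delta h)$. The distances $y_t:=|x_t-\bar z_t|$ therefore satisfy
$$y_t\le Ch(1+\Delta t)+\Big|\sum_{s<t}u_s\Big|+\Big|\sum_{s<t}w_s\Big|+L\Delta\sum_{s<t}y_s.\tag{14}$$

Given $(z,a)$, the vector $u$ has mean zero and ranges over a set of diameter at most $h$. It takes one fixed value with probability at least $1-p$. Thus $\mathbf E|u|^2\le ph^2\le C\Delta h$. We also have $|w|\le h$ always, and $|w|\le|u|+B\Delta$ when $z'=z$. Thus $\mathbf E|w|^2\le C\Delta h$ as well.

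Let $T$ be independent of the path, with $\Pr(T=t)=\Delta\gamma^t$. Discounted averages are then expectations at time $T$. The $u_s$ are martingale differences, so
$$\mathbf E\Big|\sum_{s<T}u_s\Big|\le\sqrt{CH\Delta h}\le C\sqrt h.$$

*Step 3: reading the path backwards.* The sequence $z_T,(z_{T-1},a_{T-1}),\dots,(z_0,a_0)$ is a Markov chain with initial law $\Delta\,m(\cdot)$. From $z'$ it moves to $(z,a)$ with probability
$$\gamma\,m(z,a)\hat P(z'\mid z,a)/m(z'),$$
and it stops with probability $\mathbb 1_{[z'=z_0]}/m(z')$. Indeed, these probabilities sum to one by (2), and their product along a path telescopes to the forward probability of that path.

Assign the increment $w(z,a,z')$ to each backward move, and zero to stopping. Let $\bar w(z')$ be the conditional mean of the increment at $z'$. Then $\sum_{s<T}w_s-\sum_{s\le T}\bar w(z_s)$ is a sum of martingale differences in reversed time. Its second moment is at most $\mathbf E\sum_{s<T}|w_s|^2\le Ch$.

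The expected number of visits to $z'$ up to time $T$ is $m(z')$. Choose unit vectors $n(z')$ with $n(z')\cdot\bar w(z')=|\bar w(z')|$, and set $\eta(x):=n(z)\cdot(\bar z-x)$ for $x\in z$. This function is centred with $\epsilon=h$, and
$$\mathbf E\sum_{s\le T}|\bar w(z_s)|=\sum_{z'}m(z')\,n(z')\cdot\bar w(z')=\gamma\sum_{z,a}m(z,a)\,\Pi P_a\eta(z).$$
By Lemma 2, feasibility and (7), the right-hand side is at most $C\delta_h$.

Substituting into (14) and applying (8) gives $\langle\mathbf Ey\rangle\le C\delta_h$. The objective is $\langle\mathbf E\,\Pi r_{a_t}(z_t)\rangle$, and the true expected return is $\langle\mathbf E\,r(x_t,a_t)\rangle$. They differ by at most $B(\langle\mathbf Ey\rangle+h)\le C\delta_h$. $\square$

**Proof of Theorem 4.** Choose an integer $k$ so that $\ell:=1/(4k^2)$ lies between two sufficiently small constant multiples of $h$, and assume $\Delta\le\ell$. Use coordinates $(s,y,w)$ on $\mathbb T^3$. System $\sigma\in\{+1,-1\}$ has the two actions
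$$f(\cdot,\text{stay})=0,\qquad f(\cdot,\text{go})=(1,\,0,\,\sigma u(y)),\qquad u(y):=\frac{\cos2\pi ky}{24k}.$$
These fields are $\frac12$-Lipschitz. We build partitions that conceal $\sigma$.

*The cells.* Put $U(y):=4\ell\int_0^yu$ and $\chi(y):=\cos^2(\pi y/\ell)$. Then $|U|\le\ell^2/(3\pi)$, $|U'|\le\ell/6$ and $|\chi'|\le\pi/\ell$. Hence $(\chi U)'$ and $((1-\chi)U)'$ are bounded by $\ell/2$. Their derivatives are $O(1)$. Define, with indices modulo four,
$$J_0=J_2=0,\qquad J_1=\tfrac\ell2+\sigma(\chi U)',\qquad J_3=-\tfrac\ell2+\sigma((1-\chi)U)'.$$
Let $\xi_0=0$ and $\xi_{n+1}=\xi_n+\sigma\ell u-J_n$. Since $J_1+J_3=4\sigma\ell u$, the sequence $\xi_n$ has period four. Each $\xi_n$ is $O(\ell)$ and has derivative $O(1)$.

Divide the torus into the $4k^2$ slabs $n\ell\le s<(n+1)\ell$. In slab $n$ use the coordinate
$$\tilde w:=w-\sigma u(y)(s-n\ell)-\xi_n(y).$$
Cell $(n,j,i)$ is the part of slab $n$ in which
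$$y\in j\ell+o_n+[0,\ell),\qquad\tilde w\in i\ell+[0,\ell).$$
Here $o_n=\ell/2$ for $n\equiv1,2\pmod4$, and $o_n=0$ otherwise. We call $j$ the row and $i$ the column.

In each slab the change of coordinates preserves volume and is bi-Lipschitz with an absolute constant. It turns each cell into a cube of side $\ell$. So both partitions are regular at resolution $h$, and all cells have mass $\ell^3$. The origin lies in cell $(0,0,0)$.

*The transitions.* Under "stay" the cell does not change. Under "go", both $y$ and $\tilde w$ are constant within a slab. The state enters the next slab with probability $\Delta/\ell$, independently of $(y,\tilde w)$, and $\tilde w$ then increases by $J_n(y)$. There are three cases.

- For $n\equiv0,2$, the column is unchanged, and each of the two overlapping rows has probability $1/2$.
- For $n\equiv1$, the row is unchanged and $J_1\in[0,\ell]$. Since $\chi$ vanishes at both ends of the row, $J_1$ has mean $\ell/2$ there. The column becomes $i$ or $i+1$, each with probability $1/2$.
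- For $n\equiv3$, the row is unchanged, $J_3\in[-\ell,0]$, and $1-\chi$ vanishes at both ends of the row. The column becomes $i$ or $i-1$, each with probability $1/2$.

Thus $\hat P$ does not depend on $\sigma$.

*The rewards.* On the cell $z=(n,j,i)$, and for both actions, let
$$r(x):=\sin(2\pi w)+\alpha_z\operatorname{dist}(x,\partial z),$$
where $\alpha_z$ is chosen to make the cell average equal to $\sin(2\pi i\ell)$. On this cell $w-i\ell=O(\ell)$ modulo one, and the mean distance to the boundary is at least $c\ell$. Hence $\alpha_z=O(1)$. So $r$ is $O(1)$-Lipschitz on the torus and equals $\sin(2\pi w)+O(\ell)$. The aggregate data of the two systems now coincide.

*The values.* Start at the origin, and let $s_t\in[0,\Delta t]$ be the time spent on "go" before step $t$. Then $y_t=0$ and $w_t=\sigma s_t/(24k)$. Using $|\sin v-v|\le v^2$ and $k^{-2}=4\ell$, the return is
$$\sigma\,\frac\pi{12k}\,\langle s\rangle+O(\ell).$$
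The average $\langle s\rangle$ ranges from $0$, for always staying, to $\gamma$, for always going. The optimal values at the origin are therefore $\pi\gamma/(12k)+O(\ell)$ for $\sigma=+1$ and $O(\ell)$ for $\sigma=-1$.

The expected returns of any plan in the two systems sum to $O(\ell)$, so its two losses sum to $\pi\gamma/(12k)+O(\ell)$. Since $1/k\ge c\sqrt h$ and $\ell\le h$, the last two claims follow. $\square$
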